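# The resolution limit of weighted sparsity regularization for a source and a sink in the potential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a source and a sink can be before the weighted sparsity regularization of Elvetun and Nielsen fails to recover them from boundary data, and what the method returns when it fails. For the continuous problem in a half-space of $\mathbb R^d$, a pair at a common depth $\rho$ is recovered if and only if the distance between the two points is at least $2\rho\tan\frac{\pi}{d+2}$. A closer pair of equal strengths is replaced by an explicit V-shaped layer that reaches the boundary. The same constant governs pairs near the boundary of a bounded domain with a smooth anisotropic conductivity. For smooth, simply connected planar domains with unit conductivity, the limit is $2\rho+(\frac4\pi-1)\kappa\rho^2+o(\rho^2)$, where $\kappa$ is the curvature of the boundary. Concave boundaries therefore resolve closer pairs than convex ones.

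**2020 Mathematics Subject Classification:** 35R30, 47A52, 31B20.

**Keywords:** Inverse source problems, sparsity regularization, resolution limit, balayage, harmonic Bergman kernel.

## 1 Introduction

Consider the boundary value problem
$$-\nabla\cdot\sigma\nabla u=f\ \text{ in }\Omega,\qquad \mathbf n\cdot\sigma\nabla u=0\ \text{ on }\partial\Omega,\qquad \int_{\partial\Omega}u=0,\tag{1}$$
and the task of finding $f$ from $u|_{\partial\Omega}$. The forward operator $A$ has a large null space, and plain $\ell^1$ regularization pushes the sources to the boundary.

Elvetun and Nielsen [8, 9] counter this bias by giving the $i$th unknown the weight $\|Pe_i\|_2$, where $P=A^\dagger A$. Assuming that no two columns of $A$ are parallel, they prove in [9] that sources and sinks are recovered when their projections $Pe_j$ have disjoint supports. They interpret this as a separation condition. Their experiments also suggest that non-convex domains are more favourable than convex ones; see also [7].

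Since (1) forces $\int_\Omega f=0$, the simplest localized source term is one source together with one sink. How close can these two points be, and what is computed when they are too close? We answer this for points at a common depth $\rho$.

- In a half-space, the pair is recovered exactly when its distance is at least $2\rho\tan\frac{\pi}{d+2}$. This is $2\rho$ in the plane and about $1.453\rho$ in three dimensions. Below the limit, we find the minimizer for equal strengths (Theorem 4.3).
- The same constant and the same minimizer appear as $\rho\to0$ in bounded Lipschitz domains with variable anisotropic conductivity (Theorem 4.6).
- In the plane, the next term of the limit is $(\frac4\pi-1)\kappa\rho^2$ (Theorem 4.8). This proves a local form of the observation about convexity in [9].

The limit belongs to the method, since finitely many point sources are determined by exact boundary data [6]. Weights that recover a single source are studied in [8, 10, 17]. The paper [10] also treats several sources, under algebraic hypotheses of orthogonality or near parallelism.

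In super-resolution, sufficient separation conditions go back to Candès and Fernandez-Granda [4] and have been extended to kernels that are not translation invariant [2, 18]. For two spikes and band-limited data, Duval and Peyré [5] give a necessary separation, and Ferreira Da Costa and Chi [12] give a sufficient one for support stability. To our knowledge, no necessary and sufficient separation condition was known for (1), and the minimizer had not been identified when recovery fails.

We use two classical tools, dual certificates [4, 5] and balayage [16]. The new ingredient is a family of certificates that touch the weight along the whole boundary of a wedge, so that the two tools give matching bounds.

We treat the continuous problem only. Finite element errors and the truncated SVD are not analysed. For unequal depths we obtain a sufficient condition but not the exact limit.

## 2 Motivation

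In the half-plane $y>0$ the weight is $w=1/y$, as explained in the next section. Let $\phi$ be the angle from the $y$-axis. The harmonic function
$$h=\frac{2x}{x^2+y^2}=w\sin2\phi$$
satisfies $|h|\le w$, and it equals $\pm w$ along the entire rays $x=\pm y$.

Place a unit source at $p=(\xi,1)$ and a unit sink at $q=(-\xi,1)$. The weighted norm of this pair is $2$. Testing with $h$ shows that every source term with the same data has weighted norm at least
$$h(p)-h(q)=\frac{4\xi}{1+\xi^2}.$$
For $\xi=1$ the pair is therefore optimal. For $\xi<1$ the pair can be swept onto the two rays without changing the data. The result is positive on one ray and negative on the other, so it attains the lower bound and beats the true pair. Section 4 justifies and extends this computation.

## 3 Continuous formulation

Let $d\ge2$ and $a=d/2$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\sigma$ be a smooth, symmetric, uniformly positive definite matrix function on $\mathbb R^d$. We call $h$ *$\sigma$-harmonic* if $\nabla\cdot\sigma\nabla h=0$. Write $\rho(z)=\operatorname{dist}(z,\partial\Omega)$, and let $B_z$ be the ball with centre $z$ and radius $\rho(z)/2$. For $\sigma$-harmonic $h$ we have the interior estimates
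$$|\nabla^kh(z)|\le C_k\,\rho(z)^{-a-k}\|h\|_{L^2(B_z)}.\tag{2}$$

As in [9], the mean $\bar f$ is subtracted from $f$ before (1) is solved. This defines $A:L^2(\Omega)\to L^2(\partial\Omega)$. By Green's formula, the range of $A^*$ consists of $\sigma$-harmonic $H^1$ functions with zero mean, and every such function is orthogonal to $\mathcal N(A)$. Hence $H=\mathcal N(A)^\perp$ is the $L^2$ closure of these functions.

Let $P$ be the orthogonal projection onto $H$, and let $K_z\in H$ represent evaluation at $z$. The counterparts of $Pe_i$ and $\|Pe_i\|_2$ are $K_z$ and
$$w(z)=\|K_z\|.$$
For a signed Radon measure $\mu$ on $\{w>0\}$, put $\|\mu\|_w=\int w\,d|\mu|$. When this is finite, put $P\mu=\int K_z\,d\mu(z)$, so that $\langle P\mu,h\rangle=\int h\,d\mu$ for $h\in H$. The boundary data of $\mu$ are $AP\mu$, and $A$ is injective on $H$. The weighted basis pursuit problem with true source $\mu^*$ is therefore
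$$\min_\mu\|\mu\|_w\quad\text{subject to}\quad P\mu=P\mu^*.\tag{3}$$
We say that $\mu^*$ is *recovered* if it is the unique solution of (3).

The weight can vanish, for example at the centre of a ball when $\sigma=1$. The following lemma, proved in Appendix A, allows us to include such cases.

**Lemma 3.1 (Local bound).** *The weight has at most one zero, and*
$$|h(z)|\le C\,w(z)\,\|h\|_{L^2(B_z)}\qquad(h\in H,\ z\in\Omega).\tag{4}$$

We also consider the half-space $\mathbb H=\{z=(x,y):x\in\mathbb R^{d-1},\ y>0\}$ with $\sigma=1$. Here $H$ is the space $H_0$ of all harmonic functions in $L^2(\mathbb H)$. By translation and dilation invariance, the weight is a positive multiple of $y^{-a}$. We multiply Lebesgue measure, in all domains, by the dimensional constant that makes this weight equal to
$$w_0=y^{-a}.$$
This does not change the solutions of (3). In $\mathbb H$, (4) follows from (2).

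## 4 Analysis

We begin with two standard facts. If $h\in H$ and $|h|\le w$, then every feasible $\mu$ satisfies
$$\|\mu\|_w\ge\int h\,d\mu=\int h\,d\mu^*.\tag{5}$$
Equality holds exactly when $\mu^+$ is concentrated on $\{h=w\}$ and $\mu^-$ on $\{h=-w\}$.

Next, let $v\ge cw$ be positive and continuous, with $\|\mu^*\|_v<\infty$. By (4), $h/v\in C_0(\Omega)$ for every $h\in H$. The Hahn–Banach and Riesz theorems give
$$\min\{\|\mu\|_v:P\mu=P\mu^*\}=\sup\Big\{\int h\,d\mu^*:h\in H,\ |h|\le v\Big\}.\tag{6}$$
A subsequence of a maximizing sequence converges in $C^\infty_{\rm loc}$. Its limit is a $\sigma$-harmonic $h$, perhaps outside $H$, which satisfies $|h|\le v$ and attains the value (6).

If $w>0$, we may take $v=w$, so (3) has a solution. In that case let $\hat w=w$. Otherwise, let $\hat w\ge w$ be positive, continuous and equal to $w$ outside a small neighbourhood of the zero.

Our main object is the pair
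$$\mu^*=s_1\delta_p-s_2\delta_q,\qquad s_1,s_2>0,\quad p\ne q.$$
If a measure $\mu$ beats $\delta_p-\delta_q$ in (3), then $\mu^*+\min(s_1,s_2)(\mu-\delta_p+\delta_q)$ beats $\mu^*$. It therefore suffices to prove failure for unit strengths.

Put $D(z)=\min\{1,|z-p|^2,|z-q|^2\}$. We call $h$ a *strict certificate* if, for some $c\in(0,\frac12]$,
$$h(p)=w(p),\qquad h(q)=-w(q),\qquad |h|\le(1-cD)w.\tag{7}$$
By (5), a strict certificate in $H$ implies recovery for all strengths, provided that $K_p$ and $K_q$ are linearly independent.

### 4.1 Basis pursuit in a half-space

In this subsection $\Omega=\mathbb H$ and $w=y^{-a}$. Our certificates are not square integrable. They belong to the space $\mathcal G\supset H_0$ of harmonic functions with $|h|\le Cw$.

**Lemma 4.1 (Admissible test functions).** *If $\|\nu\|_w<\infty$ and $P\nu=0$, then $\int h\,d\nu=0$ for all $h\in\mathcal G$. Hence (5) also holds for harmonic $h$ with $|h|\le w$.*

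*Proof.* Put $F(t)=\int h(x,y+t)\,d\nu$. By dominated convergence and (2), $F$ is continuous on $[0,\infty)$, smooth on $(0,\infty)$, and tends to $0$ at infinity.

Fix an integer $n\ge a$ and $0<t_0<t$. The function $h$ is bounded on $\{y\ge t_0\}$. With $\mathcal P$ denoting the Poisson kernel, it follows that
$$\partial_y^nh(x,y+t)=\int\partial_y^n\mathcal P(x-\xi,\,y+t-t_0)\,h(\xi,t_0)\,d\xi.$$
For each $\xi$, this kernel belongs to $H_0$ as a function of $(x,y)$. Its $L^1(d\xi)$ norm is $C(y+t-t_0)^{-n}\le C'y^{-a}$. Fubini's theorem gives $F^{(n)}(t)=0$. Thus $F$ is a polynomial that vanishes at infinity, and $F(0)=0$. ∎

For $|\beta|<\pi/2$, let $V_\beta=\{z\in\mathbb H:x_1=y\tan\beta\}$.

**Lemma 4.2 (Injectivity on a wedge).** *Let $\beta_1\neq\beta_2$. If $\nu$ is concentrated on $V_{\beta_1}\cup V_{\beta_2}$, $\|\nu\|_w<\infty$ and $P\nu=0$, then $\nu=0$.*

*Proof.* Write $y+ix_1=re^{i\phi}$, and let $\nu_j$ be the restriction of $\nu$ to $V_{\beta_j}$. The measures $r^{-a}\nu_j$ are finite. The test functions below have real and imaginary parts in $\mathcal G$.

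If $d=2$, test with $r^\lambda e^{\pm i\lambda\phi}$, where $\operatorname{Re}\lambda=-1$. This gives two linear equations for the two numbers $\int r^\lambda d\nu_j$. Their determinant is $2i\sin(\lambda(\beta_1-\beta_2))\ne0$. Hence the Fourier transform of $r^{-1}\nu_j$ in the variable $\log r$ vanishes.

If $d\ge3$, write $x=(x_1,x')$, fix $\xi\in\mathbb R^{d-2}\setminus\{0\}$, and set
$$G_j(t)=\int e^{i\xi\cdot x'-|\xi|r\cosh t}\,d\nu_j.$$
These functions are even and holomorphic for $|\operatorname{Im}t|<\pi/2$, and $|G_j(t)|\le C(\operatorname{Re}\cosh t)^{-a}$. Testing with $\exp(i\xi\cdot x'-|\xi|(y\cosh t+ix_1\sinh t))$ for real $t$ gives
$$G_1(t+i\beta_1)+G_2(t+i\beta_2)=0.$$
Taking Fourier transforms and shifting contours, we get $e^{-\beta_1\omega}\hat G_1(\omega)+e^{-\beta_2\omega}\hat G_2(\omega)=0$. Both transforms are even, so replacing $\omega$ by $-\omega$ shows that $G_1=G_2=0$.

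By analytic continuation, $\int e^{i\xi\cdot x'-\lambda r}d\nu_j=0$ whenever $\operatorname{Re}\lambda>0$ and $\xi\ne0$. The finite measure $e^{-r}\nu_j$ therefore has zero Fourier transform. ∎

We now define the certificates. Put
$$\theta=\frac{\pi}{d+2}=\frac{\pi}{2(a+1)}.$$
For an affine function $\ell(x)$ with $|\nabla\ell|=1$, write $y+i\ell(x)=re^{i\phi}$ with $|\phi|<\pi/2$. For $\eta\in\mathbb R$, the function
$$h_{\ell,\eta}=r^{-a}\sin\big(a\phi-(a+1)\eta\big)$$
is harmonic, and $h_{\ell,\eta}=w\,g_\eta(\phi)$, where
$$g_\eta(\phi)=\cos^a\!\phi\;\sin\big(a\phi-(a+1)\eta\big),\qquad g_\eta'(\phi)=a\cos^{a-1}\!\phi\;\cos\big((a+1)(\phi-\eta)\big).$$
The function $g_\eta$ vanishes at $\pm\pi/2$. Its critical points in $(-\pi/2,\pi/2)$ are nondegenerate, and they and their values are
$$\phi_k=\eta+(2k+1)\theta,\qquad g_\eta(\phi_k)=(-1)^k\cos^{a+1}\phi_k.\tag{8}$$
Let $|\eta|<\theta$ and $M_\eta=\cos^{a+1}(\theta+\eta)$. By (8), $g_\eta$ attains its maximum $M_\eta$ only at $\eta+\theta$, and its minimum $-M_{-\eta}$ only at $\eta-\theta$. In particular,
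$$h_*=h_{x_1,0}/M_0$$
satisfies $|h_*|\le w$, and $\{h_*=\pm w\}=V_{\pm\theta}$.

Let $\omega_z$ denote the harmonic measure of the wedge $\mathcal W=\{|x_1|<y\tan\theta\}$ at the point $z$.

**Theorem 4.3 (The resolution limit).** *Let $p=(x_p,y_p)$ and $q=(x_q,y_q)$ be distinct points of $\mathbb H$.*

**(a)** *The pair is recovered, for all strengths, if*
$$|x_p-x_q|\ge(y_p+y_q)\tan\theta.\tag{9}$$
*If the inequality is strict, there is a strict certificate in $\mathcal G$.*

**(b)** *If $y_p=y_q$ and (9) fails, the pair does not solve (3), whatever its strengths. Choose the $x$-coordinates so that $q$ is the mirror image of $p$ in $\{x_1=0\}$ and $p$ lies in $\{x_1>0\}$. Then the unique solution for $\mu^*=\delta_p-\delta_q$ is*
$$\omega_p-\omega_q.$$
*It has a positive density on all of $V_\theta$ and a negative density on all of $V_{-\theta}$.*

Condition (9) says that the cones of half-angle $\theta$ from $p$ and $q$ to the boundary have non-overlapping bases. It is a geometric counterpart of the disjoint support hypothesis in [9]. By (b), no smaller angle would do.

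*Proof.* (a) If equality holds in (9), a rigid motion in $x$ puts $p$ on $V_\theta$ and $q$ on $V_{-\theta}$. Recovery follows from (5) with $h_*$ and from Lemma 4.2.

Suppose that (9) is strict, and put
$$S(\eta)=y_p\tan(\theta+\eta)+y_q\tan(\theta-\eta),$$
so that $S(0)<|x_p-x_q|$. We look for pairs $(\ell,\eta)$ with $|\eta|<\theta$ and
$$\ell(x_p)=y_p\tan(\theta+\eta),\qquad \ell(x_q)=-y_q\tan(\theta-\eta).\tag{10}$$
For such a pair, $h_{\ell,\eta}/w$ is maximal at $p$ and minimal at $q$. An $\ell$ satisfying (10) with a given unit gradient $e$ exists exactly when $e\cdot(x_p-x_q)=S(\eta)$.

If $d=2$, then $S(\eta)\to\infty$ as $\eta\to\pm\theta$. Hence $S(\eta)=|x_p-x_q|$ has roots $\eta_-<0<\eta_+$, and each root gives one $\ell$.

If $d\ge3$, choose $\eta_-<0<\eta_+$ so small that $S(\eta_\pm)<|x_p-x_q|$. For each of them, the admissible vectors $e$ form a sphere of positive radius in a hyperplane perpendicular to $x_p-x_q$. Select finitely many that affinely span this hyperplane.

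In both cases we obtain a finite family $(\ell_j,\eta_j)$, and the $\ell_j$ span all affine functions of $x$. Indeed, differences of members with the same $\eta$ span the affine functions that vanish at $x_p$ and $x_q$. Moreover, the two vectors of values in (10) for $\eta_-$ and $\eta_+$ are linearly independent.

The points $(M_\eta,M_{-\eta})$ for $\eta=\eta_\pm$ lie on opposite sides of the diagonal of the positive quadrant. So there are $\lambda_j>0$ with
$$\sum\lambda_jM_{\eta_j}=\sum\lambda_jM_{-\eta_j}=1.$$
Put $h=\sum\lambda_jh_{\ell_j,\eta_j}$, and let $\phi^j$ be the angle belonging to $\ell_j$. Then $h(p)=w(p)$, $h(q)=-w(q)$, and
$$1-\frac{h(z)}{w(z)}=\sum\lambda_j\big(M_{\eta_j}-g_{\eta_j}(\phi^j(z))\big)\ge c\sum|\phi^j(z)-\phi^j(p)|^2.$$
Since the $\ell_j$ span the affine functions, $(x/y,1/y)$ is a linear function of the numbers $\tan\phi^j=\ell_j(x)/y$. The last sum is therefore at least $c\min\{1,|z-p|^2\}$. The same argument gives $1+h/w\ge c\min\{1,|z-q|^2\}$, which proves (7). Every solution is thus supported on $\{p,q\}$, and Lemma 4.2 gives uniqueness.

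(b) Both points lie in $\mathcal W$. We first show that $\omega_p$ has the same data as $\delta_p$. Take $\ell=x_1$, fix $b\in(a,a+1)$, and put $B=r^{-b}\cos b\phi$. This function is harmonic. Since $b\theta<\pi/2$, we have $w^{b/a}\le CB$ on $\overline{\mathcal W}\cap\mathbb H$.

Let $X$ be Brownian motion started at $p$, and let $T$ be its exit time from $\mathcal W$. Almost surely $T<\infty$ and $X$ avoids the edge $\{r=0\}$, which has codimension two. The process $B(X_{t\wedge T})$ is a positive local martingale, and hence a supermartingale. So the variables $w(X_{T'})$, for stopping times $T'\le T$, are bounded in $L^{b/a}$ and uniformly integrable. Consequently
$$\|\omega_p\|_w<\infty\qquad\text{and}\qquad h(p)=\int h\,d\omega_p\quad(h\in\mathcal G).$$
The same holds for $q$, so $\omega_p-\omega_q$ is feasible.

The paths that meet $\{x_1=0\}$ before time $T$ contribute a symmetric measure to $\omega_p$, and this part cancels in $\omega_p-\omega_q$. What remains is the harmonic measure of $\mathcal W\cap\{x_1>0\}$ at $p$, restricted to $V_\theta$, minus its mirror image. This gives the stated signs. Equality therefore holds in (5) with $h_*$, so $\omega_p-\omega_q$ is a solution, and
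$$\|\omega_p-\omega_q\|_w=h_*(p)-h_*(q)<w(p)+w(q).$$
Every solution is concentrated on $V_\theta\cup V_{-\theta}$, and uniqueness follows from Lemma 4.2. ∎

The same certificates give a sharp result for extended sources of one sign. Recovery of positive point sources without separation is known in one-dimensional deconvolution [19]. Here it depends on the direction of the support.

**Corollary 4.4 (Flat sheets of sources).** *Let $\mu^*\ge0$ be concentrated on $V_\beta$, where $0\le\beta<\pi/2$, and let $\|\mu^*\|_w<\infty$.*

- *If $\beta\le\theta$, then $\mu^*$ is recovered. In particular, any $d-1$ point sources are recovered, however close they are.*
- *If $\beta>\theta$ and the support of $\mu^*$ contains a nonempty relatively open subset of $V_\beta$, then $\mu^*$ does not solve (3).*

*Proof.* Put $h=h_{x_1,\beta-\theta}/\cos^{a+1}\beta$. By (8), $h$ and $w$ agree to first order on $V_\beta$.

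If $\beta\le\theta$, then (8) gives $|h|\le w$, with equality at most on $V_\beta\cup V_{-\theta}$. Now apply (5) and Lemma 4.2. Any $d-1$ points lie on $V_0$ after a rigid motion in $x$.

Let $\beta>\theta$, and suppose that $\mu^*$ is a solution. By (6), there is a harmonic $\tilde h$ with $|\tilde h|\le w$ and $\tilde h=w$ on the support of $\mu^*$. It has the same Cauchy data as $h$ on an open part of $V_\beta$, so $\tilde h=h$. But $|\beta-2\theta|<\beta$, so (8) gives $h<-w$ on $V_{\beta-2\theta}$. This is a contradiction. ∎

### 4.2 Basis pursuit in bounded domains

Let $\Omega$ and $\sigma$ be as in Section 3, and suppose that $\partial\Omega$ is $C^1$ near $0\in\partial\Omega$. A linear change of variables multiplies $w$ by a constant. We may therefore assume that $\sigma(0)=I$ and that the inner normal at $0$ points along the $y$-axis. In the original variables, this means that lengths are measured in the metric $\sigma(0)^{-1}$.

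Let $H_\varepsilon$, $P_\varepsilon$ and $w_\varepsilon(z)=\varepsilon^aw(\varepsilon z)$ be the objects belonging to the domain $\Omega_\varepsilon=\Omega/\varepsilon$ and the conductivity $\sigma(\varepsilon\,\cdot)$. The constants in (2) and (4) do not depend on $\varepsilon$. Functions are extended by zero wherever they are undefined.

**Lemma 4.5 (Magnification at a boundary point).** *As $\varepsilon\to0$:*

1. *$w_\varepsilon\to w_0$ in $C^\infty_{\rm loc}(\mathbb H)$.*
2. *For $g\in H_0$, $P_\varepsilon g/w_\varepsilon\to g/w_0$ in $C^\infty_{\rm loc}(\mathbb H)$ and uniformly on $\mathbb R^d$.*
3. *Let $p_\varepsilon$ and $q_\varepsilon$ converge to distinct points of $\mathbb H$. For small $\varepsilon$, any prescribed values and gradients at $p_\varepsilon,q_\varepsilon$ are attained by some $k\in H_\varepsilon$ whose norm is at most $C$ times the size of these data.*

The proof is in Appendix A. Note that in part 3, $k/w_\varepsilon$ is $O(\|k\|)$ both uniformly and in $C^2_{\rm loc}(\mathbb H)$. Part 3 also gives the linear independence needed after (7).

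**Theorem 4.6 (The same limit near any smooth boundary point).** *Let $p_\varepsilon\to p$ and $q_\varepsilon\to q$, where $p\ne q$ lie in $\mathbb H$. Place a source at $\varepsilon p_\varepsilon$ and a sink at $\varepsilon q_\varepsilon$.*

**(a)** *If (9) holds strictly, then for small $\varepsilon$ the pair has a strict certificate in $H$ and is recovered for all strengths.*

**(b)** *If $y_p=y_q$ and (9) fails, then for small $\varepsilon$ the pair does not solve (3), whatever its strengths. For unit strengths, any solutions, dilated by $1/\varepsilon$, converge vaguely in $\mathbb H$ to the measure $\omega_p-\omega_q$ of Theorem 4.3.*

*Proof.* We work in $\Omega_\varepsilon$.

(a) Let $v=(1-cD)w_0$, with $c$ taken from the strict certificate of Theorem 4.3. That certificate and Lemma 4.1 show that $\delta_p-\delta_q$ minimizes $\|\cdot\|_v$ among the measures with the same data. By (6), there are $g_n\in H_0$ with $|g_n|\le v$ that converge in $C^\infty_{\rm loc}$ to a strict certificate $g$.

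Put $u_\varepsilon=P_\varepsilon g_{n(\varepsilon)}/w_\varepsilon$, where $n(\varepsilon)\to\infty$ sufficiently slowly. By Lemma 4.5(2),
$$u_\varepsilon\to g/w_0\ \text{ in }C^2_{\rm loc}(\mathbb H),\qquad |u_\varepsilon|\le1-cD+o(1)\ \text{ uniformly}.\tag{11}$$
By Lemma 4.5(3), adding an element of $H_\varepsilon$ of norm $o(1)$ to the numerator achieves
$$u_\varepsilon(p_\varepsilon)=1,\qquad u_\varepsilon(q_\varepsilon)=-1,\qquad\nabla u_\varepsilon(p_\varepsilon)=\nabla u_\varepsilon(q_\varepsilon)=0.$$
This preserves (11). The Hessian of $g/w_0$ is negative definite at $p$ and positive definite at $q$. Hence (7) holds for $p_\varepsilon,q_\varepsilon$ on small fixed balls around $p$ and $q$. Outside these balls it follows from the uniform bound in (11).

(b) Let $m_\varepsilon$ be the infimum in (3) for $\delta_{p_\varepsilon}-\delta_{q_\varepsilon}$, and let $m_0=\|\omega_p-\omega_q\|_{w_0}$. Apply (6) with the rescaled weight $\hat w_\varepsilon$. This gives $\sigma(\varepsilon\,\cdot)$-harmonic functions with
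$$|h_\varepsilon|\le\hat w_\varepsilon,\qquad m_\varepsilon\le h_\varepsilon(p_\varepsilon)-h_\varepsilon(q_\varepsilon).$$
On each compact subset of $\mathbb H$, $\hat w_\varepsilon=w_\varepsilon$ for small $\varepsilon$. The $h_\varepsilon$ therefore have locally uniform subsequential limits $h$, which are harmonic and satisfy $|h|\le w_0$. For these, $h(p)-h(q)\le m_0$. Thus
$$\limsup m_\varepsilon\le m_0<w_0(p)+w_0(q),$$
which proves the first claim.

If $\mu_\varepsilon$ are solutions, a subsequence of $w_\varepsilon\mu_\varepsilon$ converges weak-$*$ in $C_0(\mathbb H)^*$ to some $w_0\mu$ with $\|\mu\|_{w_0}\le m_0$. For $g\in H_0$, the uniform convergence in Lemma 4.5(2) lets us pass to the limit in
$$\int P_\varepsilon g\,d\mu_\varepsilon=P_\varepsilon g(p_\varepsilon)-P_\varepsilon g(q_\varepsilon).$$
So $\mu$ is feasible for the half-space problem, and Theorem 4.3(b) gives $\mu=\omega_p-\omega_q$. ∎

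### 4.3 Convex and non-convex boundaries

Now let $d=2$ and $\sigma=1$, and let $\Omega$ be bounded and simply connected with $C^\infty$ boundary. The curvature is counted as positive where $\Omega$ is convex.

We need two terms of the weight. For estimates and expansions of the harmonic Bergman kernel, see [11, 14, 15]. Appendix B gives a short proof of the following form.

**Lemma 4.7 (Expansion of the weight).** *Near the boundary, $w(z)=1/\rho(z)+\kappa(z')/2+O(\rho(z))$, where $z'$ is the boundary point nearest to $z$.*

Near $0$, write $\Omega=\{y>\kappa x^2/2+O(x^3)\}$, where $\kappa=\kappa(0)$.

**Theorem 4.8 (Concave boundaries resolve closer pairs).** *Let $p,q\in\Omega$ be mirror images in the $y$-axis and tend to $0$. Put $\rho=\rho(p)$, and suppose that, for some constant $\tau$,*
$$|p-q|=2\rho+\tau\rho^2+o(\rho^2).$$
*Let $\tau_*=(\frac4\pi-1)\kappa$. For small $\rho$ and all strengths:*

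**(a)** *if $\tau>\tau_*$, the pair has a strict certificate in $H$ and is recovered;*

**(b)** *if $\tau<\tau_*$, the pair does not solve (3).*

*Proof.* Assume $x_p>0$, and rescale with $\varepsilon=y_p$. Before rescaling, $\rho(z)=y-\kappa x^2/2+O(|z|^3)$. The two points therefore become
$$p=(\xi,1),\quad q=(-\xi,1),\qquad \xi=\tan\beta=1+\tfrac12(\tau-\kappa)\varepsilon+o(\varepsilon).$$
Write $y+ix=re^{i\phi}$. In the sector $\Gamma=\{|\phi|<\pi/3,\ r<c/\varepsilon\}\subset\Omega_\varepsilon$, Lemma 4.7 gives
$$w_\varepsilon=\tilde w+E,\qquad\tilde w=\frac1y+\frac{\varepsilon\kappa}{2\cos^2\phi},\qquad|E|\le C\varepsilon^2r.\tag{12}$$
By Lemma 4.5(1), $E$ is bounded in $C^5_{\rm loc}$. Interpolation gives $E=o(\varepsilon)$ in $C^2_{\rm loc}$.

The functions
$$Y_-=\frac{\sin\phi}{r\sin\beta\cos\beta},\qquad Y_0=\frac\phi\beta,\qquad Y_+=x\cot\beta$$
are harmonic and odd in $x$. On the ray $\phi=\beta$ they equal $1/y$, $1$ and $y$, respectively. For $t\in\mathbb R$, put
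$$\Psi_t=Y_-+\frac{\varepsilon\kappa}{2\cos^2\beta}Y_0-t\varepsilon\,(Y_--2Y_0+Y_+).$$
Then
$$\tilde w-\Psi_t=t\varepsilon\,\frac{(y-1)^2}{y}\qquad\text{on the ray }\phi=\beta.\tag{13}$$
On this ray, $\partial_\phi(1/y-Y_-)=(\xi-1/\xi)/y$. At $p$, the terms containing $\kappa$ add $\varepsilon\kappa(2-4/\pi)+o(\varepsilon)$ to the angular derivative. The terms containing $t$ add $t\varepsilon(2-8/\pi)+o(\varepsilon)$. Hence
$$\partial_\phi(\tilde w-\Psi_t)(p)=\varepsilon\Big[\tau-\tau_*-\Big(\frac8\pi-2\Big)t\Big]+o(\varepsilon).\tag{14}$$

**(a)** Choose $t>0$ so that the bracket in (14) vanishes. We turn $\Psi_t$ into a certificate in four steps.

*Step 1: an element of $H_\varepsilon$.* Put $R=\sqrt{2/(t\varepsilon)}$ and $\zeta=y+\varepsilon^2+ix$. Define
$$h_1=\operatorname{Im}\Big[\frac2{\zeta+R}-\frac{2(1-t\varepsilon)}\zeta+\frac{4\varepsilon(\kappa+2t)}\pi\log\frac\zeta{\zeta+R}\Big].$$
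Since $\varepsilon R\to0$, the cut $\zeta\in[-R,0]$ lies outside $\overline{\Omega}_\varepsilon$. In particular, the distance from $z$ to $\partial\Omega_\varepsilon$ is at most $|\zeta|$.

For fixed $N$, the points of $\Omega_\varepsilon$ with $|\zeta|\le NR$ satisfy $\operatorname{Re}\zeta\ge-C\varepsilon|\zeta|^2\ge-C_N$. For small $\varepsilon$, this gives
$$|\zeta+R|^2\ge|\zeta|^2+R^2/2\qquad(|\zeta|\le NR).\tag{15}$$
Using also $|\zeta|\le C/\varepsilon$, we get $|h_1|\le C/|\zeta|$ on $\Omega_\varepsilon$, and $|h_1|\le CR/|\zeta|^2$ where $|\zeta|\ge2R$. The mean of $h_1$ is thus $O(\varepsilon^2R\log(1/\varepsilon))=o(\varepsilon)$.

Let $h\in H_\varepsilon$ be $h_1$ minus its mean. Expanding in $1/R$ shows that $h=\Psi_t+o(\varepsilon)$ in $C^2_{\rm loc}(\mathbb H)$.

*Step 2: global bounds.* If $|\zeta|\ge NR$ and $N\ge4$, then (4) gives
$$|h|/w_\varepsilon\le C|\zeta|\big(R/|\zeta|^2+o(\varepsilon)\big)\le C/N+o(1).$$
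Fix $N$ so that this is at most $1/2$ for small $\varepsilon$.

If $|\zeta|\le NR$, Lemma 4.7 gives $1/w_\varepsilon\le|\operatorname{Re}\zeta|+C\varepsilon|\zeta|^2$. The first two terms of $h_1$ equal
$$\frac{2x}{|\zeta|^2}(1-t\varepsilon-Q),\qquad Q=\frac{|\zeta|^2}{|\zeta+R|^2}.$$
Here $c\varepsilon|\zeta|^2\le Q\le1-t\varepsilon$, by $|\zeta+R|\le(N+1)R$ and (15). The remaining terms of $h$ are $O(\varepsilon)$. Therefore
$$\frac{|h|}{w_\varepsilon}\le|\sin(2\arg\zeta)|\,\big(1-t\varepsilon-c\varepsilon|\zeta|^2\big)+C\varepsilon|\zeta|.$$
This is at most $1-t\varepsilon/2$ when $|\zeta|$ is below a small constant or above a large one. Hence there are $0<r_0<1$ and $r_1>2$ such that, for every fixed $\gamma>0$ and small $\varepsilon$,
$$\frac{|h|}{w_\varepsilon}\le1-\frac{t\varepsilon}2\quad\text{outside the sets}\quad U_\pm=\{r_0\le r\le r_1,\ |\phi\mp\pi/4|\le\gamma\}.\tag{16}$$

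*Step 3: exact interpolation.* By (12)–(14), the value and gradient of $w_\varepsilon-h$ at $p$ are $o(\varepsilon)$. By symmetry, the same holds for $w_\varepsilon+h$ at $q$. Using Lemma 4.5(3), add to $h$ an element of norm $o(\varepsilon)$ that makes them all vanish. The expansion $h=\Psi_t+o(\varepsilon)$ is preserved, and so is (16) with $t\varepsilon/4$ in place of $t\varepsilon/2$.

*Step 4: the sets $U_\pm$.* Put $v=w_\varepsilon-h$. It converges to $(1-\sin2\phi)/y$ in $C^2(U_+)$. If $\gamma$ is small, then $h>0$ and $\partial_\phi^2v\ge c$ on $U_+$. On the part of the ray $\phi=\beta$ in $U_+$, (13) and Step 3 give $v\ge c\varepsilon(r-|p|)^2$. On the same segment, $\partial_\phi v$ vanishes at $p$ and has radial derivative $O(\varepsilon)$. Taylor's formula in $\phi$ gives, on $U_+$,
$$v\ge c\varepsilon(r-|p|)^2-C\varepsilon\,\big|r-|p|\big|\,|\phi-\beta|+\tfrac c2(\phi-\beta)^2\ge c'\varepsilon|z-p|^2.$$
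The same argument applies to $w_\varepsilon+h$ on $U_-$. So $h$ is a strict certificate.

**(b)** Choose $t<0$ so close to $0$ that the bracket in (14) is negative. Suppose that the pair solves (3) along a sequence $\varepsilon\to0$. It is then also optimal for $\hat w_\varepsilon$. By (6), there is a harmonic $h$ with $|h|\le w_\varepsilon$ on $\Gamma$, $h(p)=w_\varepsilon(p)$ and $h(q)=-w_\varepsilon(q)$.

Let $h^o$ be the odd part of $h$ in $x$, and let $E^e$ be the even part of $E$. Then $h^o\le\tilde w+E^e$ on $\Gamma$. The two sides agree at $p$, and hence so do their gradients.

Choose $c_1,c_2=o(\varepsilon)$ so that $c_1/y+c_2$ agrees with $E^e$ to first order at $p$ along the ray $\phi=\beta$. Use the $C^2$ bound on $E$ for $\frac12\le y\le2$, and (12) elsewhere. This gives
$$|E^e-c_1/y-c_2|\le o(\varepsilon)\,(y-1)^2/y$$
uniformly on the part of the ray in $\Gamma$.

Put $\Psi=\Psi_t+c_1Y_-+c_2Y_0$. We compare $\Psi$ with $h^o$ on the boundary of the sector $\{0<\phi<\beta,\ r<\varepsilon^{-3/4}\}$.

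- On $\phi=0$, both functions vanish.
- On $\phi=\beta$, (13) gives $\Psi\ge\tilde w+E^e\ge h^o$, with equality at $p$.
- On the arc, gradient estimates give $|h^o|\le C\phi/r$, while the term $|t|\varepsilon Y_+$ gives $\Psi\ge c\varepsilon r\phi$. Since $\varepsilon r^2\to\infty$, we have $\Psi\ge h^o$.

At the vertex both functions are $O(1/r)$. The maximum principle, with the positive harmonic barrier $r^{-2}\cos(2\phi-\beta)$, gives $\Psi\ge h^o$ in the whole sector. Since equality holds at $p$,
$$0\le\partial_\phi(h^o-\Psi)(p)=\partial_\phi(\tilde w-\Psi_t)(p)+o(\varepsilon).$$
This contradicts (14). ∎

### 4.4 Regularized problems

The continuous form of the regularized problem in [9] is
$$\min_\mu\ \tfrac12\|P\mu-b\|^2+\alpha\|\mu\|_w,\qquad\text{where }\|b-P\mu^*\|\le\delta.\tag{17}$$
The resolution limit carries over by the standard argument of Burger and Osher [3].

**Corollary 4.9 (The limit persists under regularization).** *Let $\mu^*$ be a pair, and let $\mu_\alpha$ solve (17).*

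**(a)** *If $h\in H$ is a strict certificate, as in Theorems 4.6(a) and 4.8(a), then*
$$c\int Dw\,d|\mu_\alpha|\le\frac{(\delta+\alpha\|h\|)^2}{2\alpha}.$$
*The right-hand side is $O(\delta)$ for $\alpha=\delta$.*

**(b)** *If $\mu^*$ does not solve (3) and $\delta^2/\alpha\to0$, then $\mu_\alpha$ does not converge vaguely to $\mu^*$.*

*Proof.* Put $Z=\|P\mu_\alpha-b\|$. By (7),
$$\|\mu_\alpha\|_w\ge c\int Dw\,d|\mu_\alpha|+\|\mu^*\|_w-\|h\|(Z+\delta).$$
Insert this in $\frac12Z^2+\alpha\|\mu_\alpha\|_w\le\frac12\delta^2+\alpha\|\mu^*\|_w$ and maximize over $Z$. This proves (a).

For (b), compare with a feasible $\mu$ such that $\|\mu\|_w<\|\mu^*\|_w$. We get $\|\mu_\alpha\|_w\le\|\mu\|_w+\delta^2/(2\alpha)$, and the norm is vaguely lower semicontinuous. ∎

## 5 Examples

The following examples are exact consequences of the results above.

### 5.1 Example 1: A pair below the limit

In the half-plane, let $p=(\xi,1)$ and $q=(-\xi,1)$, with $0<\xi<1$ and unit strengths. The map $(y+ix)^2$ takes $\mathcal W$ onto a half-plane. Parametrize the two rays $x=\pm y$ by $s=2xy\in\mathbb R$. The solution of (3) is
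$$\frac{1-\xi^2}{\pi}\left[\frac1{(1-\xi^2)^2+(s-2\xi)^2}-\frac1{(1-\xi^2)^2+(s+2\xi)^2}\right]ds.$$
As $\xi\to1$, it concentrates at the true points. As $\xi\to0$, after division by $2\xi$, it tends to $\frac4\pi s(1+s^2)^{-2}ds$. The reconstructed source and sink therefore stay apart while the true ones merge.

### 5.2 Example 2: A source returned as a sink

In Example 1, let $I$ be a compact segment of the left ray, and put $\nu=\frac12(\omega_q-\omega_p)|_I\ge0$. Take $\mu^*=\delta_p-\delta_q+\nu$. The measure $\omega_p-\omega_q+\nu$ is feasible and gives equality in (5) with $h_*$. By Lemma 4.2, it is the unique solution.

On $I$, the true source is $\nu$ and the reconstruction is $-\nu$. Signs can thus be reversed when the certificate assumed in the sign theorem of [9] does not exist.

### 5.3 Example 3: Anisotropy

Consider a half-space with constant conductivity $\sigma_t$ parallel to the boundary and $\sigma_n$ normal to it. By a linear change of variables in Theorem 4.3, a pair at depth $\rho$ is recovered exactly when
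$$|p-q|\ge2\rho\sqrt{\sigma_t/\sigma_n}\,\tan\frac\pi{d+2}.$$

## Appendix A. Proofs of Lemmas 3.1 and 4.5

Let $f\in\mathcal N(A)$. Its potential $u$ has zero Dirichlet and Neumann data. Extended by zero, it solves $-\nabla\cdot\sigma\nabla u=(f-\bar f)1_\Omega$ in $\mathbb R^d$. The energy estimate and interior regularity give
$$\|\nabla^2u\|_{L^2(\mathbb R^d)}\le C\|f\|.$$
This inequality is invariant under translations and dilations.

Now let $\Omega_n=(\Omega-z_n)/\varepsilon_n$, where $\varepsilon_n\to0$ and $z_n\to z_\infty$, and suppose that all $\Omega_n$ miss a fixed ball. Let $f_n$ lie in the corresponding null spaces and converge weakly to $f$ in $L^2(\mathbb R^d)$. Their means tend to $0$, because $|\Omega_n|\to\infty$. Their potentials vanish on the fixed ball, so they are bounded in $H^2_{\rm loc}$. A weak subsequential limit $u$ satisfies
$$\nabla^2u\in L^2(\mathbb R^d),\qquad-\nabla\cdot\sigma(z_\infty)\nabla u=f\ \text{ in }\mathbb R^d.\tag{18}$$

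*Proof of Lemma 3.1.* We first show that $w\ge c\rho^{-a}$ near $\partial\Omega$. Otherwise there are $z_n\to z_\infty\in\partial\Omega$ with $\rho(z_n)^aw(z_n)\to0$. Take $\varepsilon_n=\rho(z_n)$. Then $\Omega_n$ contains the unit ball $B$. By the Lipschitz condition, a subsequence of the $\Omega_n$ misses a fixed ball $B'$.

Let $k_n\in L^2(B)$ represent evaluation at $0$ on the square integrable solutions of the rescaled equation in $B$. The $k_n$ are bounded by (2), and $\int k_n=1$. Let $P_n$ be the projection for $\Omega_n$. Then $\|P_nk_n\|=\rho(z_n)^aw(z_n)\to0$. So a subsequence of the null space elements $k_n-P_nk_n$ converges weakly to some $f$ supported in $\bar B$, with $\int f=1$.

The function $u$ in (18) vanishes on $B'$. By analyticity it vanishes outside $\bar B$. This forces $\int f=0$, a contradiction.

Next, let $T$ be $\delta_z-\delta_{z'}$ with $z\ne z'$, or a directional derivative of $\delta_z$. We claim that $T$ does not annihilate $H$. Suppose that it does, and let $G$ be the Green function of $-\nabla\cdot\sigma\nabla$ in a ball containing $\bar\Omega$. Since $T$ also annihilates constants, its Green potential $U(z'')=TG(\cdot,z'')$ vanishes outside $\bar\Omega$. By unique continuation, $U$ vanishes off the support of $T$. As $U$ is integrable, $T=-\nabla\cdot\sigma\nabla U=0$, which is false.

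Thus $z\mapsto K_z$ is an injective immersion. It has at most one zero $z_0$, and $w(z)\ge c|z-z_0|$ near that point.

Near $\partial\Omega$, and on compact sets where $w>0$, (4) now follows from (2). Near $z_0$, we have $h(z_0)=0$, so $|h(z)|\le C|z-z_0|\,\|h\|_{L^2(B_z)}$. This proves (4). ∎

*Proof of Lemma 4.5.* By (2), a weakly convergent sequence $h_\varepsilon\in H_\varepsilon$ converges in $C^\infty_{\rm loc}(\mathbb H)$, and its limit lies in $H_0$.

A weak limit $f$ of null space elements is orthogonal to $H_0$. To see this, note that $u$ in (18) vanishes for $y<0$. Hardy's inequality gives $u/y^2,\ \nabla u/y\in L^2(\mathbb H)$. Choose $\chi_n\in C_c^\infty(\mathbb H)$, eventually equal to $1$ on each compact set, with $|\nabla^k\chi_n|\le Cy^{-k}$ for $k\le2$. The functions $-\Delta(\chi_nu)$ are orthogonal to $H_0$ and converge to $f$ in $L^2$.

For $g\in H_0$, take weak limits in the decomposition $g1_{\Omega_\varepsilon}=P_\varepsilon g+f_\varepsilon$. The two facts above give $P_\varepsilon g\rightharpoonup g$. Since $\|P_\varepsilon g\|\le\|g\|$, the convergence is strong.

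Let $z_\varepsilon\to z\in\mathbb H$, and let $k_\varepsilon\in H_\varepsilon$ represent $h\mapsto\partial^jh(z_\varepsilon)$, where $j$ is a multi-index. The $k_\varepsilon$ are bounded, and
$$\langle k_\varepsilon,g\rangle=\partial^jP_\varepsilon g(z_\varepsilon)\to\partial^jg(z)\qquad(g\in H_0).$$
So they converge weakly to the corresponding representer $k\in H_0$. Moreover, $\|k_\varepsilon\|^2=\partial^jk_\varepsilon(z_\varepsilon)\to\partial^jk(z)=\|k\|^2$, so the convergence is strong. This proves part 1 and the local convergence in part 2.

Suppose that $z_\varepsilon\in\Omega_\varepsilon$ leaves every compact subset of $\mathbb H$. Along subsequences, the balls $B_{z_\varepsilon}$ either shrink to a point or escape to infinity. By (4) and the strong convergence of $P_\varepsilon g$, we get $P_\varepsilon g(z_\varepsilon)/w_\varepsilon(z_\varepsilon)\to0$. Since $g/w_0\in C_0(\mathbb H)$, part 2 follows.

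For part 3, let $T$ be a combination of values and first derivatives at the two limit points, and suppose that $T$ annihilates $H_0$. Second derivatives of the fundamental solution with a pole in $\{y<0\}$ belong to $H_0$. Hence the Newtonian potential of $T$ is affine for $y<0$, and by analyticity it is affine off the two points. It is locally integrable, so $T=0$. The Gram matrix of the $2(d+1)$ representers thus converges to an invertible matrix, which proves part 3. ∎

## Appendix B. Proof of Lemma 4.7

We compare the harmonic and holomorphic Bergman kernels through the Friedrichs operator, as in [14]. In the plane, our normalized measure is $dx\,dy/2\pi$.

The Riemann map $\varphi$ of $\Omega$ onto the unit disc is smooth on $\bar\Omega$, with $\varphi'\ne0$ there. Let $\Lambda=2|\varphi'|/(1-|\varphi|^2)$. The function $J=1/\Lambda$ is smooth on $\bar\Omega$, vanishes on the boundary, and satisfies Liouville's equation $|\nabla J|^2-J\Delta J=1$. Since $\Delta\rho=-\kappa+O(\rho)$, comparing powers of $\rho$ gives $J=\rho-\kappa\rho^2/2+O(\rho^3)$. It therefore suffices to prove that
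$$w^2=\Lambda^2+O(1).$$

Let $\mathcal A$ be the space of holomorphic $L^2$ functions with zero mean. Its reproducing kernel is
$$k_z(z')=\frac{2\varphi'(z')\overline{\varphi'(z)}}{\big(1-\varphi(z')\overline{\varphi(z)}\big)^2}-\text{const}.$$
Thus $2\|k_z\|^2=\Lambda(z)^2+O(1)$, and $|k_z(z')|\le C\rho(z')^{-2}$ uniformly in $z$.

Regard $\mathcal A$ as a real Hilbert space, and define the symmetric operator $F$ by $\langle Ff,g\rangle=\operatorname{Re}\int fg$. Friedrichs' inequality [13] states that $|\int f^2|\le c\|f\|^2$ on $\mathcal A$ for some $c<1$. Hence $\|F\|<1$.

We have $2\|\operatorname{Re}f\|^2=\langle(I+F)f,f\rangle$. Functions smooth on $\bar\Omega$ are dense in $\mathcal A$, and every harmonic $H^1$ function has a conjugate in $H^1$. So $f\mapsto\operatorname{Re}f$ is an isomorphism of $\mathcal A$ onto $H$, and
$$\tfrac12w(z)^2=\langle(I+F)^{-1}k_z,k_z\rangle=\|k_z\|^2-\langle Fk_z,k_z\rangle+\langle(I+F)^{-1}Fk_z,Fk_z\rangle.$$

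To bound the last two terms, we use a device of Bell [1]. Solving successively for the Taylor coefficients in $\rho$, we find $\chi\in C^\infty(\bar\Omega)$ that vanishes on $\partial\Omega$ and satisfies $\psi:=1-\bar\partial\chi=O(\rho^4)$. Integration by parts and density give $\int fg=\int fg\psi$ for all $f,g\in\mathcal A$. Both $k_z\psi$ and $k_z^2\psi$ are bounded uniformly in $z$. Hence $\|Fk_z\|$ and $\langle Fk_z,k_z\rangle$ are $O(1)$. ∎
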